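\documentclass[letterpaper, 11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}

\providecommand{\norm}[1]{\ensuremath{\lVert#1\rVert}}
\providecommand{\ip}[2]{\ensuremath{\langle#1,#2\rangle}}
\def\R{\mathbb{R}}

\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{assumption}{\bfseries Assumption}

\title{Acceleration by Adaptive Learning Rates:\\ No Scalar Step-Size Sequence Attains Nesterov's Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AdaGrad and its generalizations try to speed up gradient descent by adapting the learning rate, without momentum. We ask whether any rule of this kind can match Nesterov's method. For a scalar learning rate the answer is no. There is an absolute constant $\gamma>0$ such that, for every large $\kappa$, a \emph{single} smooth strongly convex function with condition number at most $\kappa$ forces $\Omega(\kappa^{1/2+\gamma}\log(1/\epsilon))$ iterations for \emph{every} sequence of non-negative step-sizes. A single smooth convex function likewise forces an error $\Omega(N^{-2+\gamma})$ after $N$ iterations, for all $N$. Since the function is fixed first, the bounds cover adaptive rules, random step-sizes, line searches, and step-sizes optimized with full knowledge of the objective. In particular, the full acceleration that random step-sizes give on separable functions does not extend to general convex functions. We also show that the restriction to a scalar matters. After one fixed redundant linear reparametrization, per-coordinate learning rates that differ by an arbitrarily small fixed percentage attain the optimal complexity up to a logarithmic factor.
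\end{abstract}

\section{Introduction}
\label{sec:intro}

We study the problem
\begin{align}
    \min_{x} f(x), \label{eqn:opt}
\end{align}
where $f$ is a smooth convex function on $\R^d$ or on the Hilbert space $\ell^2$. If $f$ is strongly convex with condition number $\kappa$, gradient descent with a constant step-size needs $\Theta(\kappa\log(1/\epsilon))$ iterations in the worst case to reduce the error by a factor $\epsilon$. Nesterov's method needs $O(\sqrt{\kappa}\log(1/\epsilon))$, and has error $O(N^{-2})$ after $N$ iterations without strong convexity~\cite{nesterov}. Both of these rates are optimal among first-order methods~\cite{nemirovski}.

Adaptive methods such as AdaGrad~\cite{duchi} seek speed in another way. They keep the form
\begin{align}
    x_{k+1} = x_k - H_k \nabla f(x_k), \label{eqn:gain}
\end{align}
and adjust the {\em gain} $H_k$, which is a non-negative scalar or a non-negative diagonal matrix. Chakrabarti and Chopra~\cite{source} view the gain as the output of a dynamic controller. Their Generalized AdaGrad (G-AdaGrad) uses the accumulated squared gradients raised to a power $-\alpha$, as in~\cite{li}. They prove convergence in continuous time for $\alpha\in(0,1)$, and they observe that changing $\alpha$ makes the method faster. The exponent is only one design choice among many, so their work leads to a general question. {\em Can any gain controller accelerate gradient descent as much as momentum does?}

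For scalar gains this question has a long history. On quadratics, Chebyshev step-sizes attain the $\sqrt\kappa$ rate~\cite{young}. On general functions, exact line search does not improve the worst case~\cite{deklerk}. Long-step schedules do improve it~\cite{silver1,silver2,grimmer}: the silver schedule attains $O(\kappa^{0.787}\log(1/\epsilon))$ iterations and error $O(N^{-1.271})$. Altschuler and Parrilo~\cite{random} proved that random step-sizes attain the full asymptotic $\sqrt\kappa$ rate on separable functions, and raised the case of general convex functions. Recent work shows that adaptivity and randomization each beat the silver exponent on general convex functions~\cite{breaks}, and an expected error $O(N^{-1.3608})$ is attainable~\cite{unknown}.

These improvements are possible because the lower bound for predetermined schedules chooses the hard function after the schedule; see~\cite[Proposition~1 and Section~5.3]{breaks}. A resisting oracle, which builds the function as the algorithm runs, also lets the function depend on the realized step-sizes. To our knowledge, no result has excluded the full accelerated rate for randomized rules or for general line searches. We exclude it for all scalar rules at once.

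\subsection{Summary of Our Contributions}

\begin{itemize}
    \item For each large $\kappa$ we construct one function on which every non-negative step-size sequence needs $\Omega(\kappa^{1/2+\gamma}\log(1/\epsilon))$ iterations, where $\gamma>0$ is an absolute constant (Theorem~\ref{thm:main}). For any fixed horizon the function can be taken finite-dimensional.
    \item We construct one smooth convex function on which every such sequence has error $\Omega(N^{-2+\gamma})$ at every iteration $N$ (Theorem~\ref{thm:convex}).
    \item We show that nearly equal per-coordinate gains need only $O(\sqrt\kappa\log(2\kappa)\log(1/\epsilon))$ iterations, after a redundant linear reparametrization that does not depend on $f$ (Theorem~\ref{thm:diag}).
\end{itemize}

The lower bounds differ from those for predetermined schedules in three ways.
\begin{enumerate}
    \item The rule may use any information and any amount of computation. This includes the scalar-gain version of G-AdaGrad with any exponent, AdaGrad-Norm~\cite{ward}, the Polyak and Barzilai--Borwein rules, and searches that look any number of steps ahead.
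    \item For randomized rules the bounds hold on every sample path.
    \item They hold at all iterations simultaneously, and hence for the best iterate and for the asymptotic rate.
\end{enumerate}
The constant $\gamma$ produced by our proof is extremely small. We establish a polynomial gap, and do not determine the optimal exponent.

\section{Gradient Descent with a Scalar Gain}
\label{sec:scalar}

This section concerns the iteration
\begin{align}
    x_{k+1} = x_k - h_k\nabla f(x_k), \qquad h_k\ge 0. \label{eqn:gd}
\end{align}

\begin{assumption}\label{assump}
The function $f$ is $1/\kappa$-strongly convex and its gradient is $1$-Lipschitz. Its minimizer is denoted by $x^*$.
\end{assumption}

We use one external result in this section. It is the extension theorem of Azagra and Mudarra~\cite{azagra}, whose version for finite families is due to Taylor, Hendrickx and Glineur~\cite{taylor}. Interpolation has been used before to rule out acceleration, for the heavy-ball method~\cite{goujaud}.

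\medskip\noindent{\bf Extension theorem.} {\em Let $(p_i,f_i,g_i)$ be an arbitrary family of points, values and vectors in a Hilbert space. Suppose that $f_{i'}\ge f_i+\ip{g_i}{p_{i'}-p_i}+\frac1{2L}\norm{g_{i'}-g_i}^2$ for all $i,i'$. Then some convex function with $L$-Lipschitz gradient has value $f_i$ and gradient $g_i$ at $p_i$, for every $i$.}

\subsection{Description of the Hard Objective}
\label{sub:construction}

We first explain the idea. On a quadratic, a step multiplies the component with eigenvalue $\lambda$ by $1-h\lambda$. In the classical potential-theoretic view~\cite{driscoll,random}, the exponent $1/2$ in $\sqrt\kappa$ reflects the exact balance
\begin{align}
    \int_0^\infty \ln|1-z|\,z^{-3/2}\,dz=0. \label{eqn:balance}
\end{align}
We tip this balance by preventing any step from annihilating a component. Each coordinate pushes a fresh coordinate with a small force of relative order $\theta$. If a step nearly annihilates the first coordinate, the same step loads the fresh one, which takes over. This gains order $\theta$ in~\eqref{eqn:balance}, while the reaction on the first coordinate costs only order $\theta^2\ln(1/\theta)$.

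The difficulty is that a fixed function has no clock, and yet it must never return to a coordinate that it has finished pushing. We make the iterate carry the clock. Between two sign changes the magnitude of a coordinate decreases, so the magnitude measures time. The number of sign changes is recorded in auxiliary coordinates, which we call {\em marks}.

\paragraph{Parameters.}
Fix a smooth $\phi\ge0$ that vanishes outside $(-1,1)$ and satisfies $\sum_{i\in\mathbb Z}\phi(t-i)^2=1$. We choose a sufficiently small absolute constant $w>0$, and then $\theta>0$ sufficiently small in terms of $w$. Put
\begin{align*}
    \beta=12(1+\norm{\phi'}_\infty)\,\theta^2,\qquad \tau=w\theta/3 .
\end{align*}
In this subsection $C$ denotes constants that depend only on $\phi$.

Let $I=\{0,1,\ldots\}\times\mathbb Z$ and $E=\ell^2(I)$. The elements of $I$ are {\em cells}. The {\em block} $\xi^{(j)}$ of a vector $\xi\in E$ consists of its entries in the cells $(j,\cdot)$. For $u\ne0$ define
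\begin{align*}
    c_j(u)=\sum_{i\in\mathbb Z}\phi\Big(\frac{\ln|u|}{w}-i\Big)e_{(j,i)} .
\end{align*}
The cell $(j,i)$ is {\em active} at $(u,j)$ if $|\ln|u|-iw|<w$. At most two cells are active. The vector $c_j(u)$ is a non-negative unit vector, and both it and its derivative are supported on the active cells.

\paragraph{Histories.}
A {\em history} is a finite sequence $(u_k,m_k,j_k)\in\R\times E\times\{0,1,\ldots\}$ that starts with $u_0\ge1$, $m_0=0$, $j_0=0$ and obeys
\begin{align}
    u_{k+1}=q_ku_k,\qquad q_k=1-h_k(1+b_k),\qquad m_{k+1}=(1-h_k)m_k+h_k\theta u_kc_{j_k}(u_k). \label{eqn:history}
\end{align}
Here $h_k\ge0$ and $b_k\in[0,2\beta]$ are arbitrary, subject to $q_k\neq0$. A step with $q_k>0$ is a {\em descent}, and then $j_{k+1}=j_k$. A step with $q_k<0$ is a {\em flip}, and then $j_{k+1}=j_k+1$. We call $j_k$ the {\em phase}. The sign of $u_k$ is $(-1)^{j_k}$. Within a phase $|u_k|$ is non-increasing, so the times at which a given cell is active form an interval.

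Define the normalized marks $\xi_k=m_k/(\theta u_k)$ and the {\em weight} $s_k=h_k/q_k$ of a step. Then~\eqref{eqn:history} gives
\begin{align}
    \xi_{k+1}=(1+s_kb_k)\,\xi_k+s_kc_{j_k}(u_k),\qquad u_k/u_{k+1}=1+s_k(1+b_k). \label{eqn:xi}
\end{align}
Descents have $s_k\ge0$. Flips have $s_k<0$ and
\begin{align}
    |u_k/u_{k+1}|=|s_k|(1+b_k)-1, \qquad\text{so that}\qquad |s_k|\ge 1-w. \label{eqn:flip}
\end{align}

\begin{lemma}\label{lem:marks}
Consider any history, at a time when the phase is $j$.
\begin{enumerate}
    \item[(a)] The blocks of $\xi$ above $j$ vanish, $\xi^{(j)}\ge0$, and the entries of $\xi$ in active cells are at most $3w$. Hence $0\le\ip{\xi}{c_j(u)}\le5w$.
    \item[(b)] If the descents made so far in phase $j$ have total weight $\sigma$, then $\norm{\xi^{(j)}}^2\ge\frac w4(\sigma-w)$.
    \item[(c)] Suppose that the next step is a flip of weight $s$. Write $M=\xi^{(j)}$ and $\tilde c=c_j(u)$. Block $j$ becomes $B=(1+sb)M+s\tilde c$, which satisfies
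    \begin{align*}
        \ip{B}{\tilde c}\le s+5w,\qquad \norm{B}\ge|s|-5w .
    \end{align*}
    If $|s|\le2$, then also $\norm B^2\ge s^2-20w+\frac12\norm M^2$. Later steps only rescale this block. The factor is at least $1$ for a descent, and lies in $[1-4\beta,1]$ for a flip with weight in $[-2,0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Block $j$ is zero when phase $j$ begins, and~\eqref{eqn:xi} gives the first two claims. Consider the steps taken since a currently active cell first became active. They satisfy $\prod(1+s_k(1+b_k))<e^{2w}$. Thus $\sum s_k\le e^{2w}-1$ and $\prod(1+s_kb_k)\le e^{2w}$, and the entry is at most $e^{2w}(e^{2w}-1)\le3w$.

(b) Entrywise, $\xi^{(j)}\ge\sum s_kc_j(u_k)$, where the sum is over the descents of the phase. Split these descents into consecutive minimal batches of weight at least $w$, leaving a remainder of weight less than $w$. Within a batch the values $\ln|u_k|$ differ by less than $2w$, so at most four cells are used. A batch of weight $\sigma'$ therefore contributes a vector with $\ell^1$ norm at least $\sigma'$ and squared Euclidean norm at least $\sigma'^2/4\ge w\sigma'/4$. These vectors are non-negative, so the squared norm of their sum is at least the sum of their squared norms.

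(c) Since $1+sb\le1$, part (a) gives the first inequality, and the second follows from it. If $|s|\le2$, then $1+sb\in[1-4\beta,1]$, and we expand $\norm B^2$ using $\ip{M}{\tilde c}\le5w$. The claims on later steps follow from~\eqref{eqn:xi}.
\end{proof}

\paragraph{The building block.}
Let $p=(u,m,z)\in\R\times E\times E$. The entries of $z$ are the fresh coordinates. Define
\begin{align*}
    Q(p)=\frac{1+\beta}{4}\big(u^2+\norm z^2\big)+\frac12\norm m^2,\qquad G_j(p)=-\theta u\,\ip{c_j(u)}{m+wz}.
\end{align*}
We label certain points, and attach a function $G$ to each label.
\begin{itemize}
    \item The point $p$ is {\em running in phase $j$} if some history ends at $(u,m,j)$ and $|z_\iota|\le|m_\iota|$ for every active cell $\iota$. The other entries of $z$ are arbitrary. Here $G=G_j$.
    \item The point $p$ is {\em resting} if $u=0$, or if $|u|\le\sqrt w$ and $m=z=0$. Here $G=0$.
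\end{itemize}
At a running point, the active entries of $m+wz$ have magnitude at most $6w\theta|u|$, by Lemma~\ref{lem:marks}(a). The entries of $c_j(u)+uc_j'(u)$ have magnitude at most $1+\norm{\phi'}_\infty/w$. Hence every labelled point satisfies
\begin{align}
    |G(p)|\le9w\theta^2u^2,\qquad|\partial_uG(p)|\le\beta|u|,\qquad\norm{\nabla G(p)}\le2\theta|u|. \label{eqn:Gbounds}
\end{align}

The next lemma is the core of the argument. It compares points that may come from entirely different step-size sequences.

\begin{lemma}\label{lem:pair}
Let $p,p'$ be labelled points with attached functions $G,G'$, and put
\begin{align*}
    R=G'(p')-G(p)-\ip{\nabla G(p)}{p'-p}.
\end{align*}
Then
\begin{align}
    Q(p'-p)+R\ge w\norm{p'-p}^2,\qquad\norm{\nabla G'(p')-\nabla G(p)}\le\frac5w\norm{p'-p}. \label{eqn:pair}
\end{align}
\end{lemma}

\begin{proof}
Write $p'=(u',m',z')$ and $\bar u=\max(|u|,|u'|)$.

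\medskip\noindent{\em Step 1: distant points.}
Suppose that $|u'-u|\ge\sqrt\theta\,\bar u$. By~\eqref{eqn:Gbounds}, $|R|\le C\sqrt\theta\norm{p'-p}^2$, and the gradients differ by at most $4\sqrt\theta\norm{p'-p}$. Since $Q\ge\frac14\norm\cdot^2$, this gives~\eqref{eqn:pair}. From now on $|u'-u|<\sqrt\theta\,\bar u$. Then $u$ and $u'$ are non-zero and have the same sign, and $r=u'/u$ satisfies $|r-1|\le2\sqrt\theta\le w$. If both points are resting, there is nothing to prove.

\medskip\noindent{\em Step 2: points running in the same phase $j$.}
Put $\chi(u)=-\theta uc_j(u)$, $n=m+wz$ and $n'=m'+wz'$. The derivatives of $\chi$ satisfy $\norm{\dot\chi}\le C\theta/w$ and $\norm{\ddot\chi}\le C\theta/(w^2|u|)$ between $u$ and $u'$. Let $\Pi$ be the projection onto the cells that are active at $p$ or at $p'$. Then $\norm{\Pi n}\le C\theta|u|+\norm{n'-n}$, and
\begin{align*}
    R&=\ip{\chi(u')-\chi(u)-(u'-u)\dot\chi(u)}{\Pi n}+\ip{\chi(u')-\chi(u)}{n'-n},\\
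    \partial_uG'(p')-\partial_uG(p)&=\ip{\dot\chi(u')-\dot\chi(u)}{\Pi n}+\ip{\dot\chi(u')}{n'-n}.
\end{align*}
The gradients in $m$ and $z$ are $\chi$ and $w\chi$. So $|R|\le C\theta w^{-2}\norm{p'-p}^2$, and the gradients differ by at most $C\theta w^{-2}\norm{p'-p}$. This gives~\eqref{eqn:pair}.

\medskip\noindent{\em Step 3: reduction of the remaining cases.}
Let $c=c_j(u)$ if $p$ is running in phase $j$, and $c=0$ if $p$ is resting. With $\xi=m/(\theta u)$ and $\xi'=m'/(\theta u')$, put
\begin{align*}
    D=\frac{m'-m}{\theta u}=r\xi'-\xi,\qquad Z=\frac{z'-z}{\theta u},\qquad\Gamma=\norm{D+c}^2-\norm c^2 .
\end{align*}
We claim that it suffices to prove
\begin{align}
    \Gamma\ge100w. \label{eqn:Gamma}
\end{align}
Indeed,~\eqref{eqn:Gbounds} gives $R/(\theta u)^2\ge\ip cD-w\norm Z-20w$. Also $\norm D^2\le2\Gamma+4$. Therefore
\begin{align*}
    \frac{Q(p'-p)+R-w\norm{p'-p}^2}{(\theta u)^2}
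    &\ge\frac\Gamma2-w\norm D^2+\frac{\norm Z^2}8-w\norm Z-20w\\
    &\ge\Big(\frac12-2w\Big)\Gamma-24w-2w^2,
\end{align*}
which is non-negative under~\eqref{eqn:Gamma}. Moreover,~\eqref{eqn:Gamma} forces $\norm D\ge w$. Hence $\norm{p'-p}\ge w\theta|u|$, while the gradients differ by at most $5\theta|u|$.

\medskip\noindent{\em Step 4: exactly one point is resting, or $p'$ is in an earlier phase than $p$.}
In these cases $\ip{c}{\xi'}=0$, so $\Gamma\ge\norm D^2-10w$ by Lemma~\ref{lem:marks}(a).

Suppose that one point is resting, so that its marks vanish. The first coordinate of the running point has magnitude at most $2\sqrt w$, and its history started from $u_0\ge1$. If that history contains a flip, its normalized marks have norm at least $1/2$, by Lemma~\ref{lem:marks}(c) applied to the last flip. Otherwise~\eqref{eqn:xi} shows that its descents have total weight at least $\frac12\ln\frac1{2\sqrt w}$. By Lemma~\ref{lem:marks}(b), the squared norm of its normalized marks then exceeds $200w$, because $w$ is small. In both cases~\eqref{eqn:Gamma} holds.

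Suppose that the points are running in phases $j$ and $j'<j$. The phases have the same parity, so $j'\le j-2$. Block $j-1$ vanishes in $\xi'$ and has norm at least $1/2$ in $\xi$. Again~\eqref{eqn:Gamma} holds.

\medskip\noindent{\em Step 5: the points are running in phases $j$ and $j'\ge j+2$.}
All steps mentioned below belong to the history of $p'$. Put $T=\sum_{l>j}\norm{\xi'^{(l)}}^2$. Since $\xi$ vanishes on these blocks,
\begin{align}
    \Gamma\ge\norm{D^{(j)}+c}^2+r^2T-1. \label{eqn:split}
\end{align}
Let $s$ be the weight of the last flip. Lemma~\ref{lem:marks}(c) and~\eqref{eqn:flip} give $T\ge(|s|-5w)^2\ge1-12w$. If $T\ge1+110w$, then~\eqref{eqn:Gamma} follows from~\eqref{eqn:split}. So assume that $T<1+110w$. By~\eqref{eqn:split} it is now enough to show that $\norm{D^{(j)}+c}\ge1/3$.

The assumption on $T$ gives $|s|\le2$. It also gives $j'=j+2$. Otherwise $j'-2>j$, and block $j'-2$, whose norm is at least $(1-4\beta)(1-6w)$, would raise $T$ above $3/2$. Let $\sigma$ be the total weight of the descents in phases $j+1$ and $j+2$. Lemma~\ref{lem:marks}(b,c) gives
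\begin{align*}
    1+110w>T\ge s^2-20w+\frac w8(\sigma-2w).
\end{align*}
Hence $|s|\le1+66w$ and $\sigma\le1100$. By~\eqref{eqn:flip}, the last flip multiplies $|u_k|$ by at least $1/(70w)$. By~\eqref{eqn:xi}, these descents together divide it by at most $e^{1200}$. Let $u^-$ and $u^+$ be the values just before and after the flip that ends phase $j$. Since $w$ is small, we obtain
\begin{align}
    |u'|\ge2|u^+|. \label{eqn:grown}
\end{align}

Let $\tilde s$ be the weight of the flip that ends phase $j$, and let $B$ and $\tilde c=c_j(u^-)$ be as in Lemma~\ref{lem:marks}(c). Then $\xi'^{(j)}=\rho B$ with $\rho\ge1-4\beta$. If $|\tilde s|\ge3/2$, we use $\xi^{(j)}\ge0$ to get
\begin{align*}
    \ip{D+c}{\tilde c}\le r\rho\,(\tilde s+5w)+1\le-1/3 .
\end{align*}
If $|\tilde s|<3/2$, then $|u^+|\ge|u^-|$ by~\eqref{eqn:flip}. By~\eqref{eqn:grown}, $|u|>e^{2w}|u^-|$, and so $\ip c{\tilde c}=0$. It follows that $\ip Bc\ge0$, and that $\ip{D+c}{c}\ge1-5w$. In both cases $\norm{D^{(j)}+c}\ge1/3$.
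\end{proof}

By Lemma~\ref{lem:pair}, the values and gradients of $Q+G-\frac w2\norm\cdot^2$ at the labelled points satisfy the hypothesis of the extension theorem, with $L=(5/w+2)^2/w$. We extend them and add back $\frac w2\norm\cdot^2$. This gives a $w$-strongly convex function $F$ on $\R\times E\times E$, with Lipschitz gradient, such that
\begin{align}
    F=Q+G\quad\text{and}\quad\nabla F=\nabla Q+\nabla G\quad\text{at every labelled point}. \label{eqn:F}
\end{align}
The origin is resting, so $F(0)=0$ and $\nabla F(0)=0$.

\paragraph{The tree.}
Each fresh coordinate now becomes the first coordinate of another copy of $F$. Let $v$ range over the finite words in the alphabet $I$, including the empty word $\emptyset$. Let $\mathcal H$ be the Hilbert space of square-summable families $x=(u_v,m_v)_v$ with $u_v\in\R$ and $m_v\in E$. Define signed scales by $\ell_\emptyset=1$ and
\begin{align*}
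    \ell_{v\iota}=\tfrac14(-1)^jw\theta e^{wi}\,\ell_v\qquad\text{for }\iota=(j,i).
\end{align*}
Set
\begin{align}
    p_v=\frac1{\ell_v}\big(u_v,\,m_v,\,(u_{v\iota})_{\iota\in I}\big),\qquad
    \Phi(x)=\frac{1+\beta}4u_\emptyset^2+\sum_v\ell_v^2\,F(p_v). \label{eqn:Phi}
\end{align}
The scaling preserves the smoothness and strong convexity constants of each term, and each coordinate occurs in one or two terms. Thus $\Phi$ is $w$-strongly convex, its gradient is $L_0$-Lipschitz for an absolute constant $L_0$, and its minimizer is $0$. Let $\bar x$ be the unit vector with $u_\emptyset=1$.

\begin{lemma}\label{lem:growth}
Let $\psi(h)=\max\{|1-h|-2\beta h,\ \tau\}$. For every sequence $h_k\ge0$ and every $N$, the iteration~\eqref{eqn:gd} applied to $\Phi$ from $\bar x$ satisfies $\norm{x_N}\ge\prod_{k<N}\psi(h_k)$.
\end{lemma}

\begin{proof}
We follow a word, called the {\em tip}, which is initially $\emptyset$. We show by induction that the following hold for every prefix $v$ of the tip, including the tip itself. Write $p_v=(u,m,z)$.
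\begin{enumerate}
    \item[(i)] Since $v$ became the tip, the values of $(u,m)$ have formed a history, unless $u$ has reached $0$, where it then stays. At the tip, $u\neq0$.
\end{enumerate}
We say that a cell has {\em expired} for $v$ if it has been active in this history and is no longer active. Once $u=0$, all cells count as expired. An expired cell never becomes active again.
\begin{enumerate}
    \item[(ii)] If $v\iota$ is a prefix of the tip, then $\iota$ has expired for $v$.
    \item[(iii)] If $\iota$ has not expired for $v$, then $0\le z_\iota/u\le w\,m_\iota/u$. Moreover, all coordinates indexed by words beginning with $v\iota$ vanish, except possibly $u_{v\iota}$.
\end{enumerate}
These statements hold at $\bar x$. Assume that they hold before a step of size $h$.

Each such $p_v$ is running or has $u=0$, so~\eqref{eqn:F} applies to it. Let $\iota=(j,i)$ be unexpired. If it is inactive, then $z_\iota=m_\iota=0$. If it is active, then $|z_\iota|\le3w^2\theta|u|$ by Lemma~\ref{lem:marks}(a), and therefore $|u_{v\iota}/\ell_{v\iota}|\le12we^w\le\sqrt w$. So $p_{v\iota}$ and all the points below it in the tree are resting.

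By (ii), the other term of~\eqref{eqn:Phi} that contains $u_v$ contributes exactly $\frac{1+\beta}2u_v$ to the derivative in $u_v$. Thus $u=0$ is preserved. If $u\ne0$, the step is
\begin{align*}
    u^+&=(1-h(1+b))\,u,\qquad m^+=(1-h)m+h\theta uc,\\
    z_\iota^+&=(1-h(1+\beta))\,z_\iota+hw\theta u\,c_\iota\qquad(\iota\text{ unexpired}),
\end{align*}
where $c=c_j(u)$ for the current phase $j$, and $b=\beta+\partial_uG_j/u\in[0,2\beta]$ by~\eqref{eqn:Gbounds}. This extends the history unless $u^+=0$. The coordinates that vanish in (iii) remain zero. If $\iota$ is active both before and after the step, then $h\le2w$, so the inequality in (iii) persists. If $\iota$ is unexpired and inactive before the step, then $z_\iota^+=m_\iota^+=0$.

It remains to update the tip. If $|1-h|-2\beta h>\tau$, then $|u^+|\ge\psi(h)|u|>0$, and we keep the tip. Otherwise $|1-h|\le2\tau$ and $|u^+|\le|u|/2$, so every cell that was active expires. Choose such a cell $\iota$ with $c_\iota\ge1/\sqrt2$. Then
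\begin{align*}
    z_\iota^+/u\ge w\theta\,(h/\sqrt2-3w)\ge\tau=\psi(h).
\end{align*}
Since $u$ has sign $(-1)^j$, the new value of $u_{v\iota}/\ell_{v\iota}$ is at least $\frac43e^{-w}\ge1$. All other coordinates in the subtree of $v\iota$ vanish. We make $v\iota$ the new tip, and (i)--(iii) hold again.

In both cases the magnitude of the coordinate $u_v$ at the tip is multiplied by at least $\psi(h)$. This magnitude is at most $\norm x$.
\end{proof}

\subsection{Convergence Lower Bounds}

\begin{theorem}\label{thm:main}
There are absolute constants $\gamma\in(0,1/2)$, $C$ and $\kappa_0$ with the following property. For every $\kappa\ge\kappa_0$ there are a function $f$ on $\ell^2$ satisfying Assumption~\ref{assump} and a point $x_0\ne x^*$ such that, for every sequence $h_k\ge0$ and every $N$, the iterates~\eqref{eqn:gd} satisfy
\begin{align}
    \norm{x_N-x^*}\ge\exp\Big(-\frac{CN}{\kappa^{1/2+\gamma}}\Big)\norm{x_0-x^*}. \label{eqn:main}
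\end{align}
For every horizon $N_0$ there are also a function on some $\R^d$ satisfying Assumption~\ref{assump} and a point $x_0\neq x^*$ for which~\eqref{eqn:main} holds, with an extra factor $1/2$ on the right, for every such sequence and every $N\le N_0$.
\end{theorem}

\begin{proof}
We first show that $\psi$ tips the balance~\eqref{eqn:balance}. That identity follows by substituting $z=t^2$, because $t^{-2}\ln|1-t^2|$ has the antiderivative $-t^{-1}\ln|1-t^2|-\ln|\frac{1+t}{1-t}|$, which is continuous at $1$ and vanishes at $0$ and $\infty$.

If $|1-z|\le\tau$, then $\ln\psi(z)-\ln|1-z|=\ln(\tau/|1-z|)$. This region contributes at least $2\tau(1+\tau)^{-3/2}\ge\tau$ to the integral against $z^{-3/2}dz$. If $|1-z|>\tau$, then $2\beta z/|1-z|\le2\beta(1+1/\tau)\le1/2$, and so $\ln\psi(z)-\ln|1-z|\ge-4\beta z/|1-z|$. Therefore
\begin{align*}
    \int_0^\infty\ln\psi(z)\,z^{-3/2}\,dz\ge\tau-C\beta\ln(1/\tau)>0,
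\end{align*}
because $\tau=w\theta/3$, $\beta=O(\theta^2)$, and $\theta$ is small in terms of $w$. From now on $w$ and $\theta$ are fixed, and constants may depend on them.

We have $\ln\psi(z)=O(z)$ at $0$ and $\ln\psi(z)=O(\ln z)$ at infinity. By dominated convergence there is $a\in(1/2,1)$ with $\int_0^\infty\ln\psi(z)\,z^{-1-a}dz\ge0$. The function $\ln\psi$ is non-positive up to the point $2/(1-2\beta)\le3$, and non-negative after it. Hence
\begin{align}
    \int_y^\infty\ln\psi(z)\,z^{-1-a}\,dz\ge0\qquad\text{for all }y\ge0. \label{eqn:tail}
\end{align}

Let $\mu=L_0/(w\kappa)$ and $\kappa_0=2L_0/w$, so that $\mu\le1/2$. Let $\nu$ be the probability measure on $[\mu,1]$ with density proportional to $\lambda^{-1-a}$. If $h\mu\ge3$, then $\ln\psi(h\lambda)\ge0$ on $[\mu,1]$. If $h\mu<3$, then~\eqref{eqn:tail} and $\psi(z)\le1+z$ give
\begin{align*}
    \int_\mu^1\ln\psi(h\lambda)\,\lambda^{-1-a}\,d\lambda\ge-\int_1^\infty\ln(1+h\lambda)\,\lambda^{-1-a}\,d\lambda\ge-C\ln(2/\mu).
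\end{align*}
The normalizing constant of $\nu$ is of order $\mu^{-a}$. With $\gamma=(a-1/2)/2$ we conclude that
\begin{align}
    \int\ln\psi(h\lambda)\,\nu(d\lambda)\ge-C\kappa^{-1/2-\gamma}\qquad\text{for every }h\ge0. \label{eqn:uniform}
\end{align}

On the separable Hilbert space $L^2(\nu;\mathcal H)$, which is isometric to $\ell^2$, define
\begin{align*}
    f(x)=\frac1{L_0}\int\lambda\,\Phi(x(\lambda))\,\nu(d\lambda),\qquad x_0(\lambda)=\bar x .
\end{align*}
This function satisfies Assumption~\ref{assump}, with $x^*=0$ and $\norm{x_0}=1$. Its gradient is computed pointwise in $\lambda$. Thus $x_k(\lambda)$ follows gradient descent on $\Phi$ with step-sizes $h_k\lambda/L_0$. Jensen's inequality and Lemma~\ref{lem:growth} give
\begin{align*}
    \ln\norm{x_N}\ge\int\ln\norm{x_N(\lambda)}\,\nu(d\lambda)\ge\sum_{k<N}\int\ln\psi(h_k\lambda/L_0)\,\nu(d\lambda).
\end{align*}
Together with~\eqref{eqn:uniform}, this proves~\eqref{eqn:main}.

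For the last claim, take a quadratic on $\R^{N_0+1}$ with minimizer $0$ and distinct eigenvalues in $[1/\kappa,1]$. Start it at a unit vector whose eigencomponents are all equal. For $N\le N_0$, the norm of its $N$th iterate is a norm of the polynomial $\prod_{k<N}(1-h_k\lambda)$ in the space of polynomials of degree at most $N_0$. The linear coefficient of this polynomial is $-\sum_{k<N}h_k$. By equivalence of norms, there is $S$ such that the iterate has norm at least $1$ whenever $\sum_{k<N}h_k\ge S$.

Next, let $P_n$ be the orthogonal projections onto increasing finite-dimensional subspaces that contain $x_0$ and have dense union. The restriction of $f$ to the $n$th subspace satisfies Assumption~\ref{assump}, has minimizer $0$, and has gradient $P_n\nabla f$. The projections converge to the identity uniformly on compact sets. By induction on $N$, the iterates for the restriction converge to those for $f$, uniformly over the compact set of sequences with $\sum_{k<N}h_k\le S$. For large $n$ they therefore satisfy~\eqref{eqn:main} up to a factor $1/\sqrt2$, for all these sequences and all $N\le N_0$. The direct sum of this restriction and the quadratic has initial distance $\sqrt2$, and has the required property.
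\end{proof}

Theorem~\ref{thm:main} shows that reducing the distance to the minimizer by a factor $\epsilon$ takes at least $C^{-1}\kappa^{1/2+\gamma}\ln(1/\epsilon)$ iterations, however the step-sizes are generated. The same holds if each of finitely many blocks of variables has its own gain, as with layer-wise learning rates, because the hard function can be placed inside one block.

\begin{theorem}\label{thm:convex}
There are a convex function $f$ on $\ell^2$ with $1$-Lipschitz gradient and minimizer $x^*$, a point $x_0$ with $\norm{x_0-x^*}\le1$, and a constant $C$, such that for every sequence $h_k\ge0$ the iterates~\eqref{eqn:gd} satisfy
\begin{align*}
    f(x_N)-f(x^*)\ge C^{-1}N^{-2+\gamma}\qquad\text{for all }N\ge1 .
\end{align*}
\end{theorem}

\begin{proof}
For $i\ge1$, let $f_i$ be the function constructed above for $\kappa_i=2^i\kappa_0$. It has minimizer $0$, minimum value $0$, and a unit initial point $x^i_0$. Define $f(x)=\sum_i(2i)^{-2}f_i(2i\,x^i)$ on the direct sum of the spaces, and start at $(x_0^i/(2i))_i$. Gradient descent acts separately on the summands. Given $N$, choose the least $i\ge1$ with $2^i\ge N^{2/(1+2\gamma)}$. The exponential in~\eqref{eqn:main} is then bounded below by a constant. Strong convexity of $f_i$ gives
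\begin{align*}
    f(x_N)\ge\frac1{C\,i^2\kappa_i}\ge\frac{N^{-2/(1+2\gamma)}}{C'\ln^2(2N)} .
\end{align*}
The theorem follows because $2/(1+2\gamma)\le2-2\gamma$.
\end{proof}

\section{Gradient Descent with Per-Coordinate Gains}
\label{sec:diag}

The obstruction in Section~\ref{sec:scalar} disappears if the gains of different coordinates may differ slightly, provided that the coordinates are chosen suitably.

\subsection{Description of the Gain Controller}

We use the following consequence of the theorem of Figiel, Lindenstrauss and Milman~\cite{flm}. For an absolute constant $C$ and every $d$, there are $n\le Cd$ and a $d$-dimensional subspace of $\R^n$ on which $\norm y_1\ge\frac34\sqrt n\norm y_2$. Let the rows of $U\in\R^{d\times n}$ be an orthonormal basis of this subspace. For $g\ne0$, the entrywise absolute value of $U^Tg$ makes an angle of at most $\arccos\frac34$ with the all-ones vector. Since $\cos(2\arccos\frac34)=\frac18$,
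\begin{align}
    \sum_{i=1}^n|(U^Tg)_i|\,|(U^Tr)_i|\ge\tfrac18\norm g\norm r\qquad\text{for all }g,r\in\R^d. \label{eqn:frame}
\end{align}

We write $x=U\omega$ and apply~\eqref{eqn:gain} to the function $\omega\mapsto f(U\omega)$, with diagonal $H_k$. In terms of $x$ this reads
\begin{align}
    x_{k+1}=x_k-UH_kU^T\nabla f(x_k). \label{eqn:frameiter}
\end{align}
The choice $H_k=I$ is an ordinary gradient step.

Fix $\varepsilon\in(0,1)$. Let $y$ be a target point, put $r=x-y$ and $g=\nabla f(x)$, and suppose that $\ip gr>0$. A {\em steering step} towards $y$ uses the gain $hW$, where $W$ is diagonal and
\begin{align*}
    W_{ii}=1+\varepsilon\,\mathrm{sign}\big((U^Tg)_i(U^Tr)_i\big),\qquad p=UWU^Tg,\qquad h=\ip pr/\norm p^2 .
\end{align*}
We have $\norm p\le2\norm g$, and~\eqref{eqn:frame} gives $\ip pr\ge\varepsilon\norm g\norm r/8$. Thus $h>0$, and the step multiplies $\norm{x-y}^2$ by at most $1-\varepsilon^2/256$.

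The controller uses steering steps to enforce the coupling inequality of accelerated methods. It is known that this inequality, rather than an exact extrapolation, is all that the usual proof needs~\cite{relaxation}. Set
\begin{align*}
    K=\lceil8\sqrt\kappa\rceil,\qquad a_l=l/4,\qquad A_l=l(l+1)/8,\qquad J=\lceil256\,\varepsilon^{-2}\ln(40\kappa KA_K)\rceil .
\end{align*}
An {\em epoch} starts with $v_0=z_0$ equal to the current iterate, and does the following for $l=1,\ldots,K$.
\begin{enumerate}
    \item Compute the target $y=(A_{l-1}v_{l-1}+a_lz_{l-1})/A_l$.
    \item Starting at $x=v_{l-1}$, take steering steps towards $y$ until $\ip{\nabla f(x)}{x-y}\le0$, or until $J$ steps have been taken.
    \item With $g=\nabla f(x)$, take an ordinary step to $v_l=x-g$. Update the controller state by $z_l=z_{l-1}-a_lg$.
\end{enumerate}
The controller has memory, but it acts only through the gains. It evaluates gradients only at the iterates of~\eqref{eqn:frameiter}.

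\subsection{Convergence of the Gain Controller}

\begin{theorem}\label{thm:diag}
Let $f:\R^d\to\R$ satisfy Assumption~\ref{assump}. The controller reduces $\norm{x-x^*}$ by a factor $\epsilon\in(0,1/2]$ within
\begin{align*}
    O\big(\varepsilon^{-2}\sqrt\kappa\,\log(2\kappa)\log(1/\epsilon)\big)
\end{align*}
iterations of~\eqref{eqn:frameiter}. In every iteration all gains are positive, and the ratio of any two is at most $(1+\varepsilon)/(1-\varepsilon)$.
\end{theorem}

\begin{proof}
An epoch has at most $K(J+1)$ iterations, so it suffices to show that it halves the distance $R=\norm{v_0-x^*}$. Define
\begin{align*}
    V_l=A_l\big(f(v_l)-f(x^*)\big)+\tfrac12\norm{z_l-x^*}^2 .
\end{align*}
We prove by induction that $V_l\le\frac12R^2(1+l/K)\le R^2$. This holds for $l=0$. If it holds for $l-1$, then $\norm{z_{l-1}-x^*}^2\le2R^2$, and strong convexity gives $\norm{v_{l-1}-x^*}^2\le8\kappa R^2$. Hence $\norm{v_{l-1}-y}^2\le20\kappa R^2$. When steering ends, either $\ip g{x-y}\le0$ or $\norm{x-y}^2\le R^2/(2KA_K)$.

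Convexity gives
\begin{align*}
    A_l\big(f(x)-f(x^*)\big)-A_{l-1}\big(f(v_{l-1})-f(x^*)\big)\le A_l\ip g{x-y}+a_l\ip g{z_{l-1}-x^*}.
\end{align*}
Since $f(v_l)\le f(x)-\frac12\norm g^2$ and $a_l^2\le A_l/2$, it follows that
\begin{align*}
    V_l-V_{l-1}\le A_l\Big(\ip g{x-y}-\tfrac14\norm g^2\Big)\le\frac{R^2}{2K}
\end{align*}
in either case. This completes the induction. Finally, $A_K\ge8\kappa$, so $\norm{v_K-x^*}^2\le2\kappa V_K/A_K\le R^2/4$.
\end{proof}

\section{Conclusion}

No way of choosing a non-negative scalar learning rate gives the iterates of gradient descent the worst-case rate of Nesterov's method. One fixed objective defeats all such choices by a polynomial factor. In a fixed redundant parametrization, on the other hand, almost equal per-coordinate learning rates recover the optimal rate up to a logarithm.

Three questions remain open. The first is the best exponent for unrestricted non-negative step-sizes; our $\gamma$ is far too small to be observed numerically. The second is whether negative step-sizes help, since our clock relies on magnitudes decreasing between sign changes. The third is whether per-coordinate gains can be fully accelerated in the original coordinates of an arbitrary objective, which is the setting of diagonal G-AdaGrad.

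\end{document}
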